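\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ma}[1]{\mathcal{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{Approximate Recovery at the High-SNR Limit of Compressed Sensing by Verification over Sparse Binary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Verification-based (VB) algorithms recover sparse signals at low cost, but they rely on equalities between measurements and are regarded as fragile under noise. We show that a VB algorithm can meet the information-theoretic limit of the noisy problem at high SNR, with the sharp constant. Let $n$ independent signal elements each be non-zero with probability $\alpha$, with non-zero values drawn from an unknown bounded density, and put $k=\alpha n$. Each measurement is perturbed by at most $\sigma$. We let $\sigma\to0$ with $\alpha=\sigma^{\beta}$, for any fixed $\beta>0$, and assume $k\ge1/\sigma$. We construct zero--one matrices with $(1+\beta+\varepsilon)k$ rows, and a decoder that with probability at least $1-\delta$ finds the support, and the values to within $O(\sigma)$, except at $\delta k$ elements. The column weight is bounded in terms of $\beta,\varepsilon,\delta$ alone. Decoding takes $O(n+k/\sigma)$ operations, which is $O(n)$ for $\beta\ge1$. Under a power constraint, no matrix and no decoder can do the same with $(1-3\delta)(1+\beta)k$ measurements. The main tools are a verification rule in which several variable nodes share the evidence of one check node, and a combinatorial proof that spatial coupling wastes almost none of this evidence.
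\end{abstract}

\section{Introduction}
Let $\bs v\in\mathbb R^n$ be a signal whose elements are non-zero with probability $\alpha$, the \emph{density factor}, and let $k=\alpha n$. Compressed sensing seeks to recover $\bs v$ from $m\ll n$ measurements $\bs c=\bs G\bs v+\bs e$, where $\bs G$ is the sensing matrix and $\bs e$ is noise of magnitude $\sigma$. Measuring is cheapest when $\bs G$ is the biadjacency matrix of a sparse unweighted bipartite graph, the \emph{sensing graph}.

Over such graphs, \emph{verification-based} (VB) algorithms \cite{LM,SBB,ZP1,ZP2} make recovery cheap as well. When the non-zero values are continuous, an equality between measurements is not an accident, and it can be used to certify the value of a signal element. Eftekhari, Banihashemi and Lambadaris \cite{EBL} analyzed node-based VB algorithms over irregular graphs and showed that graph design raises the recoverable density considerably. Their analysis is noise-free. They point out that the algorithms are sensitive to noise, and that the remedy in \cite{EHBL}, thresholding, is meant for high signal-to-noise ratio (SNR). This leaves open how far graph design can take verification once noise is present.

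A count of bits gives the target. Suppose that $\alpha=\sigma^\beta$. A measurement of bounded power carries about $\log(1/\sigma)$ bits. A non-zero element needs about $\log(1/\sigma)$ bits for its value and $\beta\log(1/\sigma)$ bits for its location. So about $(1+\beta)k$ measurements are necessary. Bounds of this kind are well known \cite{SBB2}.

Several fast schemes tolerate noise. Noisy-Sudocodes \cite{MBN} and the algorithm of \cite{MTW} adapt combinatorial decoders to approximate measurements. SHO-FA \cite{SHOFA} uses complex edge weights and needs $O(k)$ measurements and steps. The schemes of \cite{LYPPR} use about $2k$ measurements without noise, and at least of order $k\log(n/k)$ with noise. Sharp constants are known by other means. Approximate message passing over dense, spatially coupled Gaussian matrices needs about $k$ measurements and is stable as $\sigma\to0$ for fixed $\alpha$, given the signal distribution \cite{KMSSZ,DJM}. This corresponds to the endpoint $\beta=0$. Belief propagation over sparse matrices has a sharp analysis in the limit where the degrees tend to infinity \cite{GBS}. For noiseless verification, list-message passing achieves capacity with unbounded lists \cite{ZP1}, and spatial coupling improves the thresholds \cite{KP}. We know of no earlier scheme that attains the constant $1+\beta$ with zero--one columns of bounded weight.

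In this paper we attain it for every $\beta>0$, in $O(n+k/\sigma)$ operations, provided that $k\ge1/\sigma$ and that the non-zero values are independent with a bounded density. The column weight and the constant in the running time do not depend on $n$, $\alpha$ or $\sigma$. The decoder does not know the density of the values, and the noise may be chosen adversarially subject to $\|\bs e\|_\infty\le\sigma$. Recovery is approximate: $\delta k$ elements may be wrong, for an arbitrarily small fixed $\delta$. The constants are very large, so the result identifies a limit and is not a practical design.

The difficulty is the fractional part of $1+\beta$. The equal-check rule of \cite{SBB,EBL} spends a whole number of measurements on each element that it verifies. We use whole measurements only to produce \emph{candidates}, and let candidates share the remaining measurements along small trees. This rule is related to list-message passing \cite{ZP1}, and its bookkeeping resembles the recursions of load balancing \cite{AS}. To show that the trees exist we use spatial coupling \cite{KRU}. As in \cite{YJNP}, we compare a coupled system with its shift. In place of a potential function, we use the fact that small subgraphs of a sparse random graph are easily cut into bounded pieces (cf.\ \cite{JT}).

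\section{The Inputs and the Graph Ensemble}
\label{sec:ens}
The elements $v_j$ are independent. Each is zero with probability $1-\alpha$, and otherwise has a density $g\le\gamma$. Let $S$ be the support of $\bs v$. Given an estimate $\hat{\bs v}$, element $j$ is \emph{$\tau$-wrong} if exactly one of $v_j,\hat v_j$ is zero, or if $|\hat v_j-v_j|>\tau$. Recovery is \emph{$(\delta,\tau)$-successful} if at most $\delta k$ elements are $\tau$-wrong.

Fix $\beta,\varepsilon,\delta>0$ and put
\[
r=\lfloor\beta\rfloor+1,\quad f_0=1+\beta-r,\quad f=f_0+\varepsilon,\quad \rho=f+\varepsilon .
\]
Since $0\le f_0<1$, we may take $\varepsilon$ so small that $\rho\le1$. The construction uses integers $d,w,L,s,B,Q$, which are chosen in this order in Section~\ref{sec:an} and depend only on $\beta,\varepsilon,\delta$. The columns of $\bs G$, or \emph{variable nodes}, are independent and identically distributed. The rows form two independent parts.

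The first part has $r$ layers. Each layer consists of $\lceil(1+\varepsilon)k/B\rceil$ \emph{bins} of $B$ rows. In each layer, a variable node picks one bin uniformly. Its entries in that bin, called its \emph{pattern}, are uniform on $\{0,1\}^B$. Its other entries in the layer are zero.

The second part is a coupled \emph{chain}, and we reserve the term \emph{check nodes} for its rows. There are $\lceil\rho k/L\rceil$ check nodes at each of the positions $1,\dots,L+w-1$. A variable node picks a position $i$ uniformly from $\{1,\dots,L\}$. It is then joined, with weight $1$, to $d$ distinct check nodes chosen uniformly from those at positions $i,\dots,i+w-1$.

Every column has at most $rB+d$ ones. We take $L=\lceil w/\varepsilon\rceil$, so that
\begin{equation}
m\le(1+\varepsilon)(1+\beta+2\varepsilon)k+O(1).\label{eq:m}
\end{equation}
Finally, each variable node and check node receives an independent uniform color from $\{1,\dots,Q\}$. As in color-coding \cite{AYZ}, the colors only prevent the decoder from using a node twice in one tree.

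\section{Verification Rules and the Recovery Algorithm}
\label{sec:alg}
For each linearly independent set $P\subseteq\{0,1\}^B$ and each $p\in P$, fix a vector $F\in\mathbb R^B$ with $F\cdot p=1$ and $F\cdot p'=0$ for all other $p'\in P$. Let $\ma F$ be the finite set of these vectors. The \emph{readings} of a bin $\omega$ are the numbers $F\cdot\bs c_\omega$, $F\in\ma F$. Define
\begin{align*}
h&=s(d+1), & C_1&=\max_{F\in\ma F}\|F\|_1\ge1,\\
C_2&=1+hC_1, & C&=C_2(h+2)^{h+1}.
\end{align*}
If the patterns of the non-zero elements in a bin are linearly independent, then each of their values is within $C_1\sigma$ of a reading.

Consider a rooted tree whose levels alternate between variable nodes and check nodes, starting with a variable node. From the leaves upward, give each variable node $z$ a \emph{deficit} $x(z)$ and each check node $b$ a \emph{credit} $y(b)$:
\begin{equation}
x(z)=\Big(f-\sum_b y(b)\Big)^+,\quad y(b)=\Big(1-\sum_z x(z)\Big)^+ .\label{eq:rec}
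\end{equation}
The sums run over children. Informally, in units of $\log(1/\sigma)$ bits, a candidate lacks $f$ units of evidence. A check node holds one unit, covers the deficits of its children, and passes the rest to its parent.

A \emph{template} is such a tree with at most $h$ nodes, all of distinct colors, in which every credit is positive. There are finitely many templates. A template is \emph{conclusive} if its root has deficit zero. The decoder applies two rules.

\begin{itemize}
\item \emph{Equal Bin Readings (EBR).} Let $\omega$ be the first-layer bin of a variable node $u$, and let $F\in\ma F$. The pair $(u,F)$ is a \emph{candidate}, with value $\xi=F\cdot\bs c_\omega$, if $|\xi|>C\sigma$ and each of the other $r-1$ bins of $u$ has a reading within $2C_1\sigma$ of $\xi$.

\item \emph{Consistent Tree (CT).} An \emph{embedding} of a template maps its variable nodes to candidates and its check nodes to check nodes of the chain, preserving colors and adjacency. Whenever $b$ is mapped to $a$, the values assigned to the neighbors of $b$ must sum to within $C_2\sigma$ of $c_a$. A candidate is verified if it is the image of the root in an embedding of a conclusive template.
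\end{itemize}
The estimate $\hat v_u$ is the value of any verified candidate at $u$, or zero if there is none. Verified values are never subtracted from $\bs c$, so errors do not propagate.

For example, a candidate is verified if one adjacent check node shows its value. This is a thresholded equal-check rule. If $f\le1/2$, one check node that shows the sum of two candidates verifies both. If $f\le2/3$, two check nodes can verify a path of three candidates.

We implement CT with a cap on list sizes. Let $y_{\min}$ be the least credit in any template, and put
\begin{equation}
\eta=\min\{\varepsilon/(rh+1),\ y_{\min}/(2h)\}.\label{eq:eta}
\end{equation}
Each conclusive template is processed from the leaves upward.

For a variable node $z$, the list $\ma L(z)$ consists of the candidates of the color of $z$ with the following property. For every child $b$ of $z$, some adjacent check node $a$ of the color of $b$ has an entry of $\Sigma_a(b)$ within $C_2\sigma$ of the candidate's value.

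For a check node $b$ with children $z_1,\dots,z_j$, and each $a$ of the color of $b$, let $\ma L_a(z_i)$ be the members of $\ma L(z_i)$ adjacent to $a$. If $|\ma L_a(z_i)|>\sigma^{-x(z_i)-\eta}$ for some $i$, then $a$ is \emph{skipped} and $\Sigma_a(b)$ is empty. Otherwise $\Sigma_a(b)$ is the sorted list of all numbers $c_a-\xi_1-\dots-\xi_j$, where $\xi_i$ is the value of a member of $\ma L_a(z_i)$.

The decoder verifies the list at the root. Every member of $\ma L(z)$ is the root of an embedding of the subtree at $z$. Conversely, every embedding that avoids the skipped check nodes is found.

\section{Asymptotic Analysis}
\label{sec:an}
\begin{theorem}\label{th:main}
For all $\beta,\varepsilon,\delta>0$ there are constants $C,D$ with the following property. For every $\gamma$ there is $\sigma_0>0$ such that, if
\[
\sigma\le\sigma_0,\qquad \alpha\ge\sigma^\beta,\qquad k=\alpha n\ge1/\sigma,
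\]
then there is a random zero--one matrix with at most $(1+\beta+\varepsilon)k$ rows and at most $D$ ones per column for which the following holds, whatever the density $g\le\gamma$. With probability at least $1-\delta$, simultaneously for all $\bs e$ with $\|\bs e\|_\infty\le\sigma$, the algorithm of Section~\ref{sec:alg} is $(\delta,C\sigma)$-successful and uses at most $D(n+k/\sigma)$ arithmetic operations and comparisons.
\end{theorem}

It suffices to argue along an arbitrary sequence of instances with $\sigma\to0$. Then $k\to\infty$, and we may condition on a support with $|S|=(1+o(1))k$. We write w.h.p.\ for probability tending to one, and $Z=O_P(a)$ when $Z/a$ is bounded in probability.

The \emph{support graph} has as nodes $S$, the bins and the check nodes. It has $O(k)$ nodes, and any fixed number $j$ of prescribed edges are present with probability $O(k^{-j})$. Counting spanning trees gives the following fact.

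\smallskip\noindent(F) \emph{For fixed $t$, the expected number of connected $t$-node sets in the support graph is $O(k)$. The expected number of those that contain a cycle is $O(1)$.}

\subsection{Existence of the trees}
In a bipartite graph $H$ of variable and check nodes, let $\Gamma(X)$ be the set of non-isolated check nodes all of whose neighbors lie in $X$. A set $X$ of variable nodes is \emph{solvable} if every $Y\subseteq X$ is adjacent to at least $f|Y|$ members of $\Gamma(X)$. We need four properties.

\smallskip\noindent(P1) If $X$ is solvable in $H$, then $X\setminus Z$ is solvable in $H-Z$, for any set $Z$ of variable nodes.

\noindent(P2) If $X$ is solvable, so is the set of variable nodes in each component of $X\cup\Gamma(X)$.

\noindent(P3) If $Z$ is solvable in $H$ and $X$ is solvable in $H-Z$, then $Z\cup X$ is solvable in $H$. In particular, by (P1), unions of solvable sets are solvable.

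\noindent(P4) If $|\Gamma(X)|>f|X|$, then $X$ has a non-empty solvable subset.

\smallskip
The first two are immediate. For (P3), the check nodes counted for $Y\cap X$ have a neighbor outside $Z$, so they differ from those counted for $Y\cap Z$. For (P4), let $X'\subseteq X$ maximize $|\Gamma(X')|-f|X'|$. It is non-empty, and $|\Gamma(X')|-|\Gamma(X'\setminus Y)|\ge f|Y|$ for every $Y\subseteq X'$.

Let $R_s(H)$ be the union of the solvable sets of size at most $s$. By (P2), membership in $R_s(H)$ is determined by a neighborhood of depth $2s$.

\begin{lemma}\label{lem:sat}
There are $d$ and $w$ such that, for every $L\ge w$ and some $s$, w.h.p.\ all but $\delta k$ members of $S$ lie in a solvable set of size at most $s$ in the chain restricted to $S$.
\end{lemma}
\begin{proof}
Put $M=k/L$, $d=\lceil15/(\varepsilon\delta)\rceil$ and $\kappa=\varepsilon/(6(d+1))$. Condition on the positions of the members of $S$. W.h.p.\ there are $(1+o(1))M$ at each position. Extend the chain on $S$ to the right, up to a large fixed length, with $\lceil M\rceil$ fictitious variable nodes per new position. Call the result $H$. By (P1), it suffices to bound the part of $S$ outside $R_s(H)$.

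\emph{Step 1: small subgraphs are nearly trees.} A node has at most $2wM$ potential neighbors, and $j$ prescribed edges are present with probability at most $p^j$, where $p=d/(\rho wM)$. There are at most $4^{t-1}$ rooted plane trees on $t$ nodes. So the expected number of connected subgraphs with $t$ nodes and $t-1+j$ edges, where $j=\lceil\kappa t\rceil$, is at most
\[
O(M)\Big(\frac{8d}{\rho}\Big)^t\binom{t^2}{j}p^j
\le O(M)\Big[\Big(\frac{8d}{\rho}\Big)^{1/\kappa}\frac{e\,d\,t}{\kappa\rho wM}\Big]^j .
\]
Choose $w$ so that the bracket is at most $t/(6M)$. This choice does not depend on the length of $H$. The sum over $2/\kappa\le t\le3M$ is then $O(1/M)$. Hence w.h.p.\ every connected subgraph with $t$ nodes, for $t$ in this range, is a tree plus at most $\kappa t$ edges.

On this event, any subgraph with at most $3M$ nodes can be cut into \emph{pieces} of at most $2/\kappa$ nodes by discarding at most $3(d+1)\kappa M=\varepsilon M/2$ check nodes. To see this, leave the components with fewer than $2/\kappa$ nodes alone. In the others, discard the check ends of the at most $3\kappa M$ extra edges. In the resulting forest, repeatedly remove a lowest node whose current subtree has more than $1/\kappa$ nodes. At most $3\kappa M$ nodes are removed. When such a node is a variable node, keep it as a piece of its own and discard its at most $d$ neighbors instead.

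\emph{Step 2: comparison with the shifted chain.} We use the standard local convergence of sparse random graphs (see, e.g., \cite{RU}). The fraction of nodes at a given position whose neighborhood of fixed depth has a given property converges in probability to the corresponding probability in a branching process. Here a variable node at position $i$ has $d$ neighbors at independent uniform positions in $[i,i+w-1]$. A check node at position $j$ has an independent Poisson$(d/(\rho w))$ number of further neighbors at each positive position in $[j-w+1,j]$.

Let $U$ be the set of variable nodes outside $R_s(H)$. Let $p_s(i)$ be the limiting fraction of variable nodes at position $i$ that lie in $U$. Let $q_s(j)$ be the limiting fraction of check nodes at position $j$ with a neighbor in $U$. These numbers do not depend on the length of $H$ once it is large enough, and they are non-increasing in $s$. Put $p_s(0)=q_s(0)=0$.

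Let $H'$ be $H$ without the variable nodes at position $1$, and define $U'$ from $H'$ in the same way. By (P1), $U'\subseteq U$. Since $H'$ is a shifted chain, its limiting fractions are $p_s(i-1)$ and $q_s(j-1)$.

Fix a position $J$. Let $\Delta$ be the part of $U\setminus U'$ at positions at most $J$. Let $\ma D$ be the set of check nodes at positions at most $J$ that have a neighbor in $U$ and none in $U'$. The sums over positions telescope, so in probability
\begin{equation}
|\Delta|/M\to p_s(J)\le1,\qquad |\ma D|/M\to\rho\,q_s(J).\label{eq:tel}
\end{equation}
All neighbors in $U$ of a member of $\ma D$ lie in $\Delta$. Cut the subgraph induced on $\Delta\cup\ma D$ into pieces as in Step 1. Each remaining check node then has all its neighbors in $U$ inside its own piece.

Call a piece with variable set $X$ \emph{rich} if it has more than $f|X|$ check nodes. By (P4), $X$ then contains a non-empty set $X'$ that is solvable in $H-R_s(H)$. Suppose that the check nodes adjacent to $X'$ have degree at most $s$. Cover their neighbors in $R_s(H)$ by solvable sets of size at most $s$. By (P3), these sets together with $X'$ form a solvable set of size at most $s'=\lceil(2/\kappa)(1+ds^2)\rceil$.

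So every rich piece contains a member of $R_{s'}(H)\setminus R_s(H)$, or a variable node adjacent to a check node of degree above $s$. The limiting fraction of variable nodes of the second kind is at most some $\chi_s$, with $\chi_s\to0$ as $s\to\infty$. Count the members of $\ma D$ that are discarded, those in pieces that are not rich, and those in rich pieces. By \eqref{eq:tel},
\[
\rho\,q_s(J)\le\frac\varepsilon2+f+\frac2\kappa\sum_{i\le J}\big(p_s(i)-p_{s'}(i)+\chi_s\big).
\]
For fixed $J$ the sum vanishes as $s\to\infty$, since each $p_s(i)$ converges. As $\rho=f+\varepsilon\le1$, we get $\lim_s q_s(J)\le1-\varepsilon/2$ for every $J$.

\emph{Step 3: expansion.} Choose $s$ so that $q_s(J)<1-\varepsilon/3$ for all $J<L+w$. W.h.p., at each of these positions, at least a fraction $\varepsilon/3$ of the check nodes have no neighbor in $U$. A given set of $\delta k$ or more members of $S$ avoids a given set of check nodes of this kind with probability at most $(1-\varepsilon/3)^{d\delta k}\le e^{-5k}$. There are at most $2^{5k}$ pairs of such sets. Hence w.h.p.\ $|U\cap S|<\delta k$.
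\end{proof}

\begin{lemma}\label{lem:tree}
Let $X$ be solvable, and let $X\cup\Gamma(X)$ be a tree, rooted at any $u\in X$. Then \eqref{eq:rec} gives $x(u)=0$.
\end{lemma}
\begin{proof}
Define $\phi(z)=f-\sum_b\big(1-\sum_{z'}\phi(z')^+\big)$, where $b$ runs over the children of $z$ and $z'$ over those of $b$. Induction from the leaves gives $x(z)\le\phi(z)^+$. Let $Y$ consist of $u$ and all variable nodes reached from $u$ by a path whose later variable nodes all have $\phi>0$. Unfolding the recursion shows that $\phi(u)$ equals $f|Y|$ minus the number of members of $\Gamma(X)$ adjacent to $Y$. Thus $\phi(u)\le0$.
\end{proof}

\subsection{False verification}
By a \emph{form} we mean one of the following linear functions of $(v_j)_{j\in S}$, provided that it is not identically zero:
\begin{enumerate}
\item[(i)] $F\cdot(\bs G\bs v)_\omega$, for a bin $\omega$ and $F\in\ma F$;
\item[(ii)] $F\cdot(\bs G\bs v)_\omega-v_u$, where in addition $u\in S$ lies in $\omega$;
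\item[(iii)] the sum of $v_j$ over the neighbors in $S$ of a check node, with at most $2h$ of them omitted.
\end{enumerate}
Forms with different descriptions are counted separately.

\begin{lemma}\label{lem:spread}
W.h.p., every interval of length $\sigma$ contains the values of at most $k\sigma^{1-\eta}$ forms.
\end{lemma}
\begin{proof}
Given the graph, each form has density $O(1)$, because its coefficients come from a fixed finite set. Join two forms if they involve a common $v_j$. A connected tuple of forms of fixed length is specified by a connected set of bounded size in the support graph and $O(1)$ further choices. By (F), there are $O_P(k)$ such tuples.

Fix an integer $p>1/\eta$. There are $O_P(k^j)$ tuples of $p$ forms with $j$ components. Different components are independent. So the values of such a tuple all fall in a common cell $[i\sigma,(i+1)\sigma)$ with probability $O(\sigma^{j-1})$. If $N_i$ is the number of values in cell $i$, then, since $k\sigma\ge1$,
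\[
\sum_iN_i^p=O_P\Big(\sum_{j\le p}k^j\sigma^{j-1}\Big)=O_P(k^p\sigma^{p-1}).
\]
Hence $\max_iN_i=O_P(k\sigma^{1-1/p})$, which suffices.
\end{proof}

The \emph{discrepancy} of a candidate at $u$ with value $\xi$ is $\zeta=\xi-v_u$. The candidate is \emph{false} if $|\zeta|>C\sigma$. By EBR, every candidate outside $S$ is false.

\begin{lemma}\label{lem:false}
Let $T$ be a template whose root has deficit $x$. The number of false candidates that are roots of embeddings of $T$, maximized over $\|\bs e\|_\infty\le\sigma$, is $O_P(k\sigma^{\eta-x})$.
\end{lemma}
\begin{proof}
\emph{Step 1: pruning.} Take an embedding with a false root. Since the colors are distinct, it uses distinct variable nodes and distinct check nodes. Put $\theta_i=C_2(h+2)^i\sigma$. For some $0\le i\le h$, no discrepancy in the embedding has absolute value in $(\theta_i,\theta_{i+1}]$. Call a variable node \emph{large} if $|\zeta|>\theta_{i+1}$, and \emph{small} otherwise. The root is large.

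Delete all small nodes with their descendants. Let the remaining tree $T'$ have $\nu\ge1$ variable nodes and $t$ check nodes. Then
\begin{equation}
f\nu-t\le x.\label{eq:exc}
\end{equation}
Indeed, let $\phi'(z)$ be the left side computed for the subtree of $T'$ at $z$. Then $\phi'(z)=f-\sum_b(1-\sum_{z'}\phi'(z'))$, where $z'$ runs over the retained children of $b$. Deficits are non-negative and the credits of $T$ are positive, so induction gives $\phi'(z)\le f-\sum_by(b)\le x(z)$.

Suppose that a check node $b$ of $T'$ is mapped to $a$. Let $\psi$ be the sum of $v_j$ over those neighbors of $a$ in $S$ that are not images of neighbors of $b$ in $T$. The condition in CT gives
\begin{equation}
\Big|\sum\zeta-\psi\Big|\le C_2\sigma+\sigma+h\theta_i\le\theta_{i+1},\label{eq:chk}
\end{equation}
where the sum runs over the neighbors of $b$ in $T'$. Let $Y$ be the set of the $\nu$ variable nodes of the sensing graph used by $T'$. We give $b$ one of three types:
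\begin{enumerate}
\item $a$ is adjacent to a member of $Y$ that is not the image of a neighbor of $b$;
\item $b$ is not of type 1, and the sum $\psi$ is non-empty;
\item $b$ is not of type 1, and the sum $\psi$ is empty.
\end{enumerate}
A node of type 3 has a child in $T'$, since otherwise \eqref{eq:chk} would contradict the fact that its parent is large. There are $O(1)$ choices of $T'$ and of the types. Fix one, with $t_1,t_2,t_3$ nodes of the three types.

\emph{Step 2: the choice of candidates.} For a pair $(u,F)$ with first-layer bin $\omega$, put $\zeta^*=F\cdot(\bs G\bs v)_\omega-v_u$. This does not depend on the noise, and $|\zeta-\zeta^*|\le C_1\sigma$. Call the pair \emph{suspicious} if $\zeta^*$ is a form and, in case $u\notin S$, each of the other bins of $u$ has a form (i) with value within $4C_1\sigma$ of $\zeta^*$. Every large candidate is suspicious, because $\theta_1>C_1\sigma$ and $C>3C_1$.

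Condition on $\bs v$ and on the bins and patterns of $S$, and assume the conclusion of Lemma~\ref{lem:spread} for forms (i) and (ii). Let $\mu(I)$ be the expected number of suspicious pairs with $\zeta^*\in I$. The $r$ bins of a node outside $S$ are independent and uniform among $\Theta(k)$ bins. Put $K=k\sigma^{-f_0-r\eta}$. Since $n\le k\sigma^{-\beta}$,
\[
\mu(\mathbb R)=O\big(k+n\sigma^{(r-1)(1-\eta)}\big)=O(K),
\]
and, for every interval $I$ of length $O(\sigma)$,
\[
\mu(I)=O\big(k\sigma^{1-\eta}+n\sigma^{r(1-\eta)}\big)=O(K\sigma).
\]

Now assign suspicious pairs, at distinct variable nodes, to the variable nodes of $T'$ in breadth-first order. By \eqref{eq:chk}, each node of type 3 confines $\zeta^*$ at its last child to an interval of length $O(\sigma)$, determined by earlier choices. Distinct variable nodes choose their bins independently. So the expected number of assignments that meet these constraints is at most the $\mu^{\otimes\nu}$-measure of the constraint set, which is
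\begin{equation}
O(K^\nu\sigma^{t_3}).\label{eq:assign}
\end{equation}

\emph{Step 3: the choice of check nodes.} Condition on $\bs v$ and on the whole first part of $\bs G$, and fix one such assignment. Expose the chain edges of all variable nodes outside $Y$.

At a node $b$ of type 2, $\psi$ is a non-empty sum over the neighbors of $a$ in $S\setminus Y$, with at most $h$ omitted. By \eqref{eq:chk}, it lies in a prescribed interval of length $O(\sigma)$. The exposed edges determine the set $A_b$ of check nodes that have such a sum. These sums are forms (iii). Thus either $|A_b|=O(k\sigma^{1-\eta})$ for all such $b$, or the conclusion of Lemma~\ref{lem:spread} fails whatever the edges at $Y$ are.

In the first case, the images of the check nodes of $T'$ can be chosen in $O(k^t\sigma^{(1-\eta)t_2})$ ways. Each choice requires the $\nu+t-1$ edges of $T'$, and one further edge for each node of type 1. These edges are distinct and incident with $Y$, so they are present with probability $O(k^{-(\nu+t-1+t_1)})$.

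Multiply by \eqref{eq:assign} and use $1/k\le\sigma$. The expected number of configurations, counted on the event of Lemma~\ref{lem:spread}, is
\[
O\big(k(K/k)^\nu\sigma^{(1-\eta)t}\big)=O\big(k\sigma^{\,t-f\nu+\varepsilon\nu-\eta(t+r\nu)}\big).
\]
Since $t+r\nu\le rh$, equations \eqref{eq:eta} and \eqref{eq:exc} show that the exponent of $\sigma$ is at least $\eta-x$. None of the conditions counted in Steps 2 and 3 involves $\bs e$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Take $d,w,s$ from Lemma~\ref{lem:sat}, with $L=\lceil w/\varepsilon\rceil$. All bounds below are uniform in $\bs e$.

\emph{False verifications.} By Lemma~\ref{lem:false} with $x=0$, only $O_P(k\sigma^\eta)$ false candidates are verified.

\emph{Skipped check nodes.} At most $|\ma F||S|$ candidates are not false. The subtree at a variable node $z$ of a template is itself a template, so Lemma~\ref{lem:false} gives $|\ma L(z)|=O_P(k\sigma^{-x(z)})$. Each candidate is adjacent to $d$ check nodes. Hence only $O_P(k\sigma^\eta)$ check nodes are ever skipped.

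Let $n_a$ be the number of members of $S$ within distance $h$ of a check node $a$ in the support graph. By (F), $\sum_an_a^2=O_P(k)$. By the Cauchy--Schwarz inequality, only $O_P(k\sigma^{\eta/2})$ members of $S$ are within distance $h$ of a skipped check node.

\emph{True verifications.} By Lemma~\ref{lem:sat}, (P2) and (F), w.h.p.\ all but $\delta k+o(k)$ nodes $u\in S$ lie in a solvable set $X_u$ of size at most $s$ for which $X_u\cup\Gamma(X_u)$ is a tree. This tree has at most $h$ nodes. Choose $X_u$ as a function of the chain alone. Call $u$ \emph{good} if
\begin{itemize}
\item the nodes of its tree have distinct colors;
\item in every bin of every member of $X_u$, the patterns of the non-zero elements are linearly independent;
\item $|v_j|>2C\sigma$ for all $j\in X_u$.
\end{itemize}

The first condition fails with probability at most $h^2/Q$, and the third with probability $O(\sigma)$. For the second, the number of other non-zero elements in a given bin is binomial with mean at most $B/(1+\varepsilon)+o(1)$. By Chebyshev's inequality, the bin holds more than $(1-\varepsilon/3)B$ non-zero elements with probability $O(1/(\varepsilon^2B))$. Otherwise, its patterns are dependent over $\mathrm{GF}(2)$ with probability at most $2^{-\varepsilon B/3}$, and independence over $\mathrm{GF}(2)$ implies independence over $\mathbb R$.

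Choose $B$ and $Q$ so that each $u$ fails to be good with probability at most $\delta^2/2+o(1)$. By Markov's inequality, with probability at least $1-\delta/2-o(1)$, at most $\delta k$ of these nodes fail to be good.

Let $u$ be good. Each $j\in X_u$ has a candidate with value within $C_1\sigma$ of $v_j$. Root the tree at $u$, and delete the check nodes of credit zero with their descendants. The remaining deficits and credits are unchanged, so by Lemma~\ref{lem:tree} we obtain a conclusive template. Each of its check nodes has all its neighbors in $S$ inside the template. Their candidate values therefore sum to within $\sigma+hC_1\sigma=C_2\sigma$ of the measurement, and we have an embedding. So a candidate at $u$ is verified, unless $u$ is within distance $h$ of a skipped check node.

An element with a verified candidate and no false verified candidate is not $C\sigma$-wrong. Neither is a zero element with no verified candidate. Hence, for small $\sigma$, at most $3\delta k$ elements are $C\sigma$-wrong with probability at least $1-\delta$.

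\emph{Running time.} EBR takes $O(n)$ operations. Lemma~\ref{lem:false}, applied to the one-node templates, shows that there are $O_P(k\sigma^{-f})$ candidates. By the cap and \eqref{eq:eta},
\[
|\Sigma_a(b)|\le\sigma^{-(1-y(b))-h\eta}\le\sigma^{-1+y_{\min}/2}.
\]
So forming and sorting the $O(k)$ lists takes $O(k/\sigma)$ operations. Each candidate needs $O(1)$ binary searches of cost $O(\log(1/\sigma))$. Since $f<1$, these take $O(k/\sigma)$ operations w.h.p.

The theorem now follows from \eqref{eq:m}, after replacing $\varepsilon$ and $\delta$ by suitably smaller constants.\hfill$\square$

\section{Comparison with the Information-Theoretic Limit}
We now make the count of bits in the introduction precise. The argument is a standard rate--distortion bound (cf.\ \cite{SBB2}), adapted to our success criterion.

\begin{theorem}\label{th:conv}
Fix $\beta,\gamma,P>0$ and $0<\delta<1/3$. Let $\sigma\to0$, $k\to\infty$, $\alpha=\sigma^{\beta+o(1)}$ and $\tau=\sigma^{1-o(1)}$. Let $\bs G$ be any real matrix, possibly random, with $\bs G,\bs v,\bs e$ independent. Suppose that the entries of $\bs e$ are independent with densities at most $1/\sigma$, and that $\mathbb E\|\bs c\|_1\le Pm$. If $m\le(1-3\delta)(1+\beta)k$, then every decoder is $(\delta,\tau)$-successful with probability $o(1)$.
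\end{theorem}
\begin{proof}
Put $R=\log(1/\sigma)$. W.h.p., $\|\bs c\|_1\le Rm$ and $\big||S|-k\big|\le\delta k$. On this event, a successful estimate has at most $2k$ non-zero elements, and at least $(1-2\delta)k$ of them satisfy $v_j\ne0$ and $|v_j-\hat v_j|\le\tau$. For any fixed vector $\hat{\bs v}$, this has probability at most $4^k(2\gamma\alpha\tau)^{(1-2\delta)k}$.

Condition on $\bs G$ and on any randomness of the decoder. Given $\bs v$, the density of $\bs c$ is at most $\sigma^{-m}$. The ball $\|\bs c\|_1\le Rm$ has volume $(2Rm)^m/m!\le(2eR)^m$. Integrating over this ball bounds the probability of success by
\[
o(1)+(2eR/\sigma)^m\,4^k(2\gamma\alpha\tau)^{(1-2\delta)k}.
\]
The last term is at most $\sigma^{(\delta(1+\beta)-o(1))k}$, which tends to zero.
\end{proof}

Noise that is uniform on $[-\sigma,\sigma]$ is covered by both theorems. If $g$ has a finite mean, the matrices of Section~\ref{sec:ens} satisfy the power constraint, because their columns have bounded weight and $m\ge k$. Consequently, for $\alpha=\sigma^\beta$ and $k\ge1/\sigma$, the least number of measurements per non-zero element tends to
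\[
1+\beta=1+\frac{\log(1/\alpha)}{\log(1/\sigma)}
\]
as $\sigma\to0$ and then $\delta\to0$, where the constants in the power and in the accuracy may depend on $\delta$. The limit is the same for arbitrary real matrices with unrestricted decoding as for zero--one graphs of bounded column weight with the VB algorithm above.

If $k$ is also bounded by a power of $1/\sigma$, the same limit holds for Gaussian noise of variance $\sigma^2$, at accuracy $\sigma^{1-o(1)}$. Indeed, Theorem~\ref{th:conv} applies directly, and Theorem~\ref{th:main} applies with the noise bound $2\sigma\sqrt{\ln k}=\sigma^{1-o(1)}$ and any exponent larger than $\beta$.

Three questions are not settled here: the range $k<1/\sigma$, linear-time decoding of zero--one graphs for $\beta<1$, and the removal of the $\delta k$ exceptional elements.

\end{document}
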